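\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\g}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Meyer's inequalities and Ricci curvature]{Meyer's inequalities in Banach spaces under non-negative Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
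We prove Meyer's inequalities for Banach space valued functions on complete weighted Riemannian manifolds with non-negative Bakry--\'Emery Ricci curvature. The derivative is measured in the $\g$-radonifying norm, and the constants do not depend on the manifold or its dimension. The range space may be any subquotient of a complex interpolation space between a UMD space and a Hilbert space. For arbitrary UMD spaces we obtain the inequalities up to an iterated logarithm. For log-concave measures on $\R^n$ whose potential has bounded Hessian, we prove the inhomogeneous inequalities in every UMD space without this loss. The main tool is a coupling on the tangent bundle which moves the base point by the diffusion and almost preserves a Gaussian tangent vector.
\end{abstract}

\maketitle

\section{Introduction}

Meyer's inequalities \cite{Mey84} compare the $L^p$-norm of the Malliavin derivative with that of the square root of the Ornstein--Uhlenbeck operator. They have been extended in two directions. Bakry \cite{Ba87} replaced Gauss space by a complete weighted manifold of non-negative curvature and obtained constants independent of the dimension. Sharper and more general scalar results can be found in \cite{CD13,DDP,vNV}. Pisier \cite{Pi88} kept the Gaussian measure and allowed functions with values in a UMD space. Maas \cite{Ma08} formulated Pisier's theorem in terms of $\g$-radonifying operators and built a vector-valued Malliavin calculus on it. In this paper we make both extensions at once.

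Some vector-valued results are known beyond the Gaussian case. Hyt\"onen \cite{Hy07} proved Littlewood--Paley--Stein estimates for time derivatives of general diffusion semigroups, for interpolation spaces between a UMD space and a Hilbert space. Junge and Mei \cite{JM10} proved the lower Riesz estimate in noncommutative $L^p$-spaces, $p\ge2$, under a curvature condition. Recent dimension-free results for all UMD spaces, such as \cite{vN26}, concern the Ornstein--Uhlenbeck operator and other model operators. We are not aware of a two-sided estimate on curved spaces in the generality considered here.

We now describe the results. Let $M$ be a complete Riemannian manifold with measure $\mu=e^{-V}\mathrm{vol}$, put $A=-\Delta+\nabla V\cdot\nabla$, and assume that
\[
\Ric_V:=\Ric+\nabla^2V\ge0 .
\]
We call a Banach space $E$ an \emph{intermediate UMD space} if it is isomorphic to a quotient of a closed subspace of $[Y,H]_\theta$, where $Y$ is a UMD space, $H$ is a Hilbert space and $0<\theta<1$. This class contains the UMD Banach function spaces and the noncommutative $L^q$-spaces, $1<q<\infty$. Our main result, Theorem \ref{thm:main}, states that for such $E$ and $1<p<\infty$,
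\begin{equation}\label{eq:meyer}
\|dF\|_{L^p(\mu;\g(TM,E))}\eqsim_{p,E}\|A^{1/2}F\|_{L^p(\mu;E)},\qquad F\in C_c^\infty(M)\ot E .
\end{equation}
The constants depend neither on $M$ and its dimension nor on $V$. No upper bound on the curvature is assumed.

The UMD property is necessary for \eqref{eq:meyer}, because for $M=\R$ and $V=0$ the inequality expresses the boundedness of the Hilbert transform. We do not know whether it is sufficient. We do show, in Theorem \ref{thm:loglog}, that every UMD space satisfies
\[
\|dF\|_p\lesssim_{p,E}\|A^{1/2}F\|_p\,\log\log\Big(e^e+\frac{\|F\|_p\|AF\|_p}{\|A^{1/2}F\|_p^2}\Big),
\]
together with a similar reverse estimate. In Theorem \ref{thm:convex} we take $M=\R^n$ and $\kappa_0\le\nabla^2V\le\kappa$. If $\kappa_0>0$, then \eqref{eq:meyer} holds in every UMD space, with constants of order $\log\log(e^e+\kappa/\kappa_0)$. If $\kappa_0=0$, its inhomogeneous form holds. This extends Pisier's theorem from the Gaussian measure to all log-concave measures whose potential has bounded Hessian.

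The obstacle to \eqref{eq:meyer} is a problem of decoupling. The $\g$-norm evaluates all frequencies of $dF$ at \emph{one} Gaussian tangent vector. The martingales of the diffusion, on which the scalar theory rests, supply an \emph{independent} Gaussian vector at each frequency. Comparing such sums for general coefficients calls for Pisier's property $(\alpha)$, which fails in the Schatten classes. Pisier's proof avoids the problem by using the rotation invariance of the Gaussian measure, and a general manifold has no such symmetry.

In Section \ref{sec:coupling} we construct a substitute. We run the diffusion for a short time and attach a Gaussian vector to each end of the path, one built from the forward noise and one from the backward noise. The first vector produces the derivative of the semigroup, as in Bismut's formula \cite{Bi84,EL94}. The forward--backward decomposition of Lyons and Zheng \cite{LZ88} shows that the second vector is almost a copy of the first. It can therefore drive the diffusion again at the next scale.

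In Section \ref{sec:approx} we combine these steps into a Markov chain, in the spirit of Rota's dilation \cite{Ro62}. This approximates the Riesz transform in $L^2$ with error $O(2^{-J})$ by operators of norm $O(J)$ in every UMD space. The splitting of the scales into $J$ lacunary classes is borrowed from the translation estimates of Bourgain \cite{Bo86} and Figiel \cite{Fi88}. Section \ref{sec:meyer} contains the inequalities on manifolds, and Section \ref{sec:convex} treats log-concave measures.

\section{Preliminaries}

\subsection{UMD spaces}

Banach spaces are complex; real spaces are covered by complexification. Throughout, $1<p<\infty$, and $(\eps_k)$ is a Rademacher sequence. Subscripts on $\lesssim$ and $\eqsim$ list the parameters on which the constants depend. Within proofs we omit the subscripts $p$ and $E$.

If $T$ is an operator between scalar $L^p$-spaces, $\|T\|_{p,E}$ denotes the norm of $T\ot I_E$. This norm does not increase when $E$ is replaced by a closed subspace or a quotient. For reflexive $E$ we have $\|T^*\|_{p,E}=\|T\|_{p',E^*}$, and the dual of a UMD space is UMD. A family $(R_k)$ has \emph{$R$-bound at most $C$} on $L^p(S;E)$ if for all finite sums
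\[
\E\Big\|\sum_k\eps_kR_kf_k\Big\|_p^p\le C^p\,\E\Big\|\sum_k\eps_kf_k\Big\|_p^p .
\]

All measure spaces are $\sigma$-finite, and we use probabilistic language also when the total mass is infinite. A \emph{stationary kernel} on a standard Borel space $(S,\nu)$ is a Markov kernel which preserves $\nu$. It acts contractively on every $L^p(\nu;E)$, and so does its adjoint. A pair $(Z,Z')$ of random variables, both with law $\nu$, defines a stationary kernel by $Kf(Z)=\E(f(Z')\,|\,Z)$.

We collect the known facts that will be used.

\begin{thm}\label{thm:facts}
Let $E$ be a UMD space. The following hold with constants depending only on $p$ and $E$.
\begin{enumerate}
\item The conditional expectations of a $\sigma$-finite filtration are $R$-bounded on $L^p(S;E)$.
\item The projection onto the first Gaussian chaos is bounded on $L^p(\R^n,\g;E)$, uniformly in $n$.
\item Let $-B$ generate a $C_0$-semigroup of positive contractions on $L^p(S)$. If $\phi$ is bounded and holomorphic on $\Sigma=\{|\arg z|<3\pi/4\}$ and decays like a power at $0$ and $\infty$, then $\|\phi(B)\|_{p,E}\lesssim\sup_\Sigma|\phi|$.
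\item There is $q=q(p,E)\in[2,\infty)$ such that, for every pair $(Z,Z')$ as above,
\[
\|f(Z')-f(Z)\|_p\lesssim\|f\|_p^{1-1/q}\|f-Kf\|_p^{1/q},\qquad f\in L^p(\nu;E).
\]
\item Let $B$ be a Brownian motion in $\R^n$ with filtration $(\F_\rho)$, and let $h$ be a process which need not be adapted. Then, uniformly in $n$ and $t$,
\[
\Big\|\int_0^t\E(h_\rho|\F_\rho)\,dB_\rho\Big\|_{L^p(\Omega;E)}\lesssim\|h\|_{L^p(\Omega;\g(L^2(0,t;\R^n),E))}.
\]
\end{enumerate}
\end{thm}

Part (1) is Bourgain's version of Stein's inequality \cite{Bo86}, \cite[Theorem 4.2.23]{HNVW1}. Part (2) is the $K$-convexity of UMD spaces. Part (3) combines \cite{Fe97} with \cite{HP98}; see \cite[Section 10.7]{HNVW2}. Part (5) combines the It\^o isomorphism \cite{vNVW07} with the boundedness of the adapted projection \cite{MvN08}. For (4), renorm $E$ so that $L^p(S;E)$ is uniformly convex of power type $q$ \cite{Pi75,Fi76}. The variables $f(Z)$ and $f(Z')$ have the same norm. By conditioning on $Z$, their midpoint has norm at least $\|f\|_p-\frac12\|f-Kf\|_p$, and (4) follows.

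\begin{defn}
A Banach space is an \emph{intermediate UMD space} if it is isomorphic to a quotient of a closed subspace of a complex interpolation space $[Y,H]_\theta$, with $Y$ a UMD space, $H$ a Hilbert space and $0<\theta<1$.
\end{defn}

UMD Banach function spaces are of the form $[Y,H]_\theta$ \cite{RdF86}. The Kalton--Peck space is not of this form, but it is intermediate in the above sense \cite{SS26}.

\subsection{Weighted manifolds}

From now on $M$ is a connected complete Riemannian manifold without boundary, $V$ is smooth, $\mu=e^{-V}\mathrm{vol}$, and $\Ric_V\ge0$. We identify $1$-forms with vector fields. For the standard facts in this subsection we refer to \cite{Ba87,EL94,Wa14}.

Let $\delta$ be the adjoint of $d$ with respect to $\mu$. The operators $A=\delta d$ on functions and $\vec A=d\delta+\delta d$ on $1$-forms are essentially self-adjoint on smooth compactly supported sections, and $\|\delta\om\|_2\le\|\vec A^{1/2}\om\|_2$. The semigroups $P_t=e^{-tA}$ and $\vec P_t=e^{-t\vec A}$ satisfy $dP_t=\vec P_td$. The \emph{Riesz transform} $\cR=dA^{-1/2}$, extended by zero on $\ker A$, is a partial isometry. It intertwines $A$ and $\vec A$, and
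\begin{equation}\label{eq:riesz}
df=\cR A^{1/2}f,\qquad A^{1/2}f=\cR^*df,\qquad f\in\mathsf D(d).
\end{equation}

The diffusion $X$ generated by $-A$ does not explode. Unless a starting point is indicated, $X_0$ has law $\mu$. Then $(X_\rho)_{\rho\le t}$ has the same law as its reversal $(X_{t-\rho})_{\rho\le t}$. We write $\sqrt2\,db_\rho$ for the martingale part of $dX_\rho$. Thus $db_\rho$ is the parallel transport of the increment of a standard Brownian motion in $T_{X_0}M$, which is determined by the path.

The damped parallel transport $W_{\rho,t}:T_{X_\rho}M\to T_{X_t}M$ is defined by
\[
\tfrac{D}{dt}W_{\rho,t}=-\Ric_V\,W_{\rho,t},\qquad W_{\rho,\rho}=I .
\]
It is a contraction. We write $W_t=W_{0,t}$, so that $W_t=W_{\rho,t}W_\rho$. We have
\begin{equation}\label{eq:FK}
\vec P_t\om(x)=\E_x[W_t^*\om(X_t)].
\end{equation}
For smooth compactly supported $f$ and $\om$, It\^o's formula gives
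\begin{align}
f(X_t)&=P_tf(X_0)+\sqrt2\int_0^t\ip{dP_{t-\rho}f(X_\rho),db_\rho},\label{eq:ito}\\
\int_0^t\om(\circ\,dX_\rho)&=\sqrt2\int_0^t\ip{\om(X_\rho),db_\rho}-\int_0^t\delta\om(X_\rho)\,d\rho.\label{eq:strat}
\end{align}
The Stratonovich integral in \eqref{eq:strat} changes sign when the path is reversed. Indeed, $\om$ is a finite sum of forms $h\,df$, and for these the integral is a limit of symmetric Riemann sums.

\subsection{Gaussian norms on the tangent bundle}

Let $\g_x$ be the standard Gaussian measure on $T_xM$, and let $\nu(dx,dv)=\mu(dx)\g_x(dv)$ on $TM$. A function on $M$ is regarded as a function on $TM$ which is constant on the fibres. A $1$-form is regarded as a function on $TM$ which is linear on the fibres. We write $\|\cdot\|_p$ for the norm of $L^p(\nu;E)$.

Recall that $\|u\|_{\g(T_xM,E)}=\|u\|_{L^2(\g_x;E)}$ for linear $u:T_xM\to E$. By the Kahane--Khintchine inequalities, an $E$-valued $1$-form satisfies
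\[
\|\om\|_p\eqsim_p\|\om\|_{L^p(\mu;\g(TM,E))}:=\Big(\int_M\|\om(x)\|_{\g(T_xM,E)}^p\,d\mu(x)\Big)^{1/p}.
\]
We shall use \emph{covariance domination}: if $|u_1^*y^*|\le|u_2^*y^*|$ for all real-linear functionals $y^*$ on $E$, then every Gaussian moment of $u_1$ is at most that of $u_2$.

Let $\Pi$ be the fibrewise projection onto the first chaos, that is, onto $1$-forms. For UMD spaces $\|\Pi\|_{p,E}\lesssim1$, by Theorem \ref{thm:facts}(2). An operator defined on $1$-forms is regarded as an operator on $L^p(\nu)$ by composing it with $\Pi$.

Second quantisation of $W_t$ defines kernels on $TM$:
\begin{equation}\label{eq:lift}
\widehat P_tf(x,v)=\E_x\int f\big(X_t,\;W_tv+(I-W_tW_t^*)^{1/2}v'\big)\,d\g_{X_t}(v').
\end{equation}
They are stationary, and they form a semigroup by the Markov property and the composition rule for Mehler kernels. For $f\in C_c(TM)$ we have $\widehat P_tf\to f$ pointwise as $t\downarrow0$. Together with contractivity this gives strong continuity on $L^p(\nu)$. Hence Theorem \ref{thm:facts}(3) applies to the negative generator $\widehat A$. On functions on $M$ we have $\widehat P_t=P_t$, and on $1$-forms $\widehat P_t=\vec P_t$ by \eqref{eq:FK}.

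Throughout the paper we put
\begin{equation}\label{eq:psi}
\psi(z)=\frac z{(1+z)^2}=\int_0^\infty(1-u)e^{-u}e^{-uz}\,du .
\end{equation}
Then $\|\psi(t\widehat A)\|_{p,E}\le1$ and $\|t\widehat A\psi(t\widehat A)\|_{p,E}\le4$ for every Banach space $E$.

\section{A coupling on the tangent bundle}\label{sec:coupling}

If $M=\R^n$ and $V=0$, the kernel constructed below is the shear $(x,v)\mapsto(x+sv,v)$. In general it keeps two features of the shear. Its first chaos is exactly the derivative of the heat semigroup, and it moves smooth functions and $1$-forms only a little.

\begin{thm}\label{thm:coupling}
For every $s>0$ there is a stationary kernel $K_s$ on $(TM,\nu)$ with the following properties.
\begin{enumerate}[(i)]
\item $\Pi K_sf=s\,dP_{s^2/2}f$ for all $f\in L^2(\mu)$.
\item For all $f\in\mathsf D(A^{1/2})$ and $\om\in\mathsf D(\vec A^{1/2})$,
\[
\|K_sf-f\|_2\le3s\|A^{1/2}f\|_2,\qquad\|K_s\om-\om\|_2\le3s\|\vec A^{1/2}\om\|_2 .
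\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $t=s^2/2$ and run $X$ on $[0,t]$. Given the path, let $\eta$ and $\check\eta$ be independent standard Gaussian vectors in $T_{X_0}M$ and $T_{X_t}M$. Define
\[
\xi=\frac1{\sqrt t}\int_0^tW_\rho^*\,db_\rho,\qquad G=\frac1t\int_0^tW_\rho^*W_\rho\,d\rho\le I,\qquad v=\xi+(I-G)^{1/2}\eta .
\]
For $y\in T_xM$, the variable $\ip{y,\xi}$ is the terminal value of a martingale with quadratic variation $\ip{Gy,y}\le|y|^2$. Integrating first over $\eta$, we obtain
\[
\E_xe^{i\ip{y,v}}=e^{-|y|^2/2}\,\E_xe^{i\ip{y,\xi}+\frac12\ip{Gy,y}}=e^{-|y|^2/2}.
\]
Hence $(X_0,v)$ has law $\nu$. Apply the same construction to the reversed path and to $\check\eta$, and call the result $\check v\in T_{X_t}M$. By reversibility, both
\[
Z=(X_0,v)\qquad\text{and}\qquad Z'=(X_t,-\check v)
\]
have law $\nu$. Let $K_s$ be the kernel of this pair.

It suffices to prove (i) and (ii) for real, smooth, compactly supported $f$ and $\om$. We write $\om_\rho=\om(X_\rho)$. By \eqref{eq:ito}, the It\^o isometry and \eqref{eq:FK},
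\[
\ip{K_sf,\om}=\E[f(X_t)\ip{\om_0,\xi}]
=\sqrt{\frac2t}\int_0^t\ip{\vec P_\rho\,dP_{t-\rho}f,\om}\,d\rho
=\sqrt{2t}\,\ip{dP_tf,\om}.
\]
This proves (i). The first estimate in (ii) follows from
\[
\E|f(X_t)-f(X_0)|^2=2\ip{f-P_tf,f}\le s^2\|A^{1/2}f\|_2^2 .
\]

For the second estimate put $\cI=t^{-1/2}\int_0^t\ip{\om_\rho,db_\rho}$, and let $\check\cI$ be the same integral for the reversed path. Add the identities \eqref{eq:strat} for the two paths. The Stratonovich integrals cancel, so $\cI+\check\cI=\sqrt{2/t}\int_0^t\delta\om(X_\rho)\,d\rho$. Therefore
\begin{equation}\label{eq:three}
\om(Z)-\om(Z')=\big(\ip{\om_0,v}-\cI\big)+\big(\ip{\om_t,\check v}-\check\cI\big)+\sqrt{\frac2t}\int_0^t\delta\om(X_\rho)\,d\rho .
\end{equation}
The first two terms have the same law, and
\begin{equation}\label{eq:first}
\ip{\om_0,v}-\cI=\frac1{\sqrt t}\int_0^t\ip{W_\rho\om_0-\om_\rho,db_\rho}+\ip{(I-G)^{1/2}\om_0,\eta}.
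\end{equation}
The two summands in \eqref{eq:first} are orthogonal. Hence its second moment equals
\begin{align*}
\frac1t\int_0^t\E\big[|W_\rho\om_0-\om_\rho|^2+|\om_0|^2-|W_\rho\om_0|^2\big]\,d\rho
&=\frac2t\int_0^t\ip{\om-\vec P_\rho\om,\om}\,d\rho\\
&\le t\|\vec A^{1/2}\om\|_2^2 .
\end{align*}
The last term in \eqref{eq:three} has $L^2$-norm at most $\sqrt{2t}\|\delta\om\|_2$. Altogether,
\[
\|K_s\om-\om\|_2\le\|\om(Z)-\om(Z')\|_2\le(2+\sqrt2)\sqrt t\,\|\vec A^{1/2}\om\|_2\le3s\|\vec A^{1/2}\om\|_2 .\qedhere
\]
\end{proof}

By approximation, \eqref{eq:three} and \eqref{eq:first} remain valid for all $\om\in\mathsf D(\vec A^{1/2})$.

\begin{cor}\label{cor:gradient}
Let $E$ be a UMD space. For all $s,t>0$,
\[
\|dP_t\|_{p,E}+\|\delta\vec P_t\|_{p,E}\lesssim_{p,E}t^{-1/2},\qquad
\|d\psi(s^2A)\|_{p,E}+\|\delta\psi(s^2\vec A)\|_{p,E}\lesssim_{p,E}s^{-1}.
\]
\end{cor}

\begin{proof}
The bound for $dP_t$ follows from Theorem \ref{thm:coupling}(i), and $\delta\vec P_t$ is the adjoint of $dP_t$. For the second estimate, integrate the first using \eqref{eq:psi}.
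\end{proof}

The next result is a version of Theorem \ref{thm:coupling}(ii) for UMD spaces. It is needed only for the estimates with an iterated logarithm.

\begin{prop}\label{prop:holder}
Let $E$ be a UMD space, and let $q$ be as in Theorem \ref{thm:facts}(4). Let $g$ be an $E$-valued function on $M$ or an $E$-valued $1$-form, and put $f=\psi(s^2\widehat A)g$. Then
\[
\|K_uf-f\|_p\lesssim_{p,E}(u/s)^{2/q}\|g\|_p,\qquad0<u\le2s .
\]
\end{prop}

\begin{proof}
We may assume that $g\in(L^2\cap L^p)\ot E$ and $\|g\|_p=1$. Put $t=u^2/2$. Then $\|f\|_p\le1$ and
\[
\|f-\widehat P_tf\|_p\le t\|\widehat Af\|_p\le2(u/s)^2 .
\]
If $g$ is a function on $M$, we apply Theorem \ref{thm:facts}(4) to the pair $(X_0,X_t)$ and are done.

Let $g$ be a $1$-form. Since $K_u$ is a contraction, it suffices to prove the estimate for $\om=\vec P_tf$ in place of $f$. We estimate the terms in \eqref{eq:three}. By Corollary \ref{cor:gradient}, the last one has norm at most $u\|\delta\om\|_p\lesssim u/s$. It remains to estimate \eqref{eq:first}.

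We regard $\om_\rho$ as an element of $T_{X_\rho}M\ot E$ and put
\[
\zeta_1=\om_0-W_t^*\om_t,\qquad\zeta_2=(I-W_tW_t^*)^{1/2}\om_t .
\]
Along the pair which defines $\widehat P_t$ in \eqref{eq:lift}, the increment of $\om$ is $-\ip{\zeta_1,v}+\ip{\zeta_2,v'}$. Here $v$ and $v'$ are independent standard Gaussian vectors, given the path. Theorem \ref{thm:facts}(4) therefore yields
\begin{equation}\label{eq:zeta}
\big(\E\|\zeta_1\|_\g^p\big)^{1/p}+\big(\E\|\zeta_2\|_\g^p\big)^{1/p}\lesssim(u/s)^{2/q}.
\end{equation}

We have $I-G\le I-W_t^*W_t$ and
\[
(I-W_t^*W_t)^{1/2}\om_0=(I-W_t^*W_t)^{1/2}\zeta_1+W_t^*\zeta_2 .
\]
By covariance domination, the second summand of \eqref{eq:first} is controlled by \eqref{eq:zeta}.

For the stochastic integral, \eqref{eq:FK} gives
\[
\om_\rho=\E\big(W_{\rho,t}^*(\vec P_\rho f)(X_t)\,|\,\F_\rho\big),\qquad
\vec P_\rho f=\om+\int_\rho^t\vec P_\sigma\vec Af\,d\sigma .
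\]
Hence $W_\rho\om_0-\om_\rho=\E(h_\rho|\F_\rho)$, where
\[
h_\rho=W_\rho\zeta_1-(I-W_\rho W_\rho^*)W_{\rho,t}^*\om_t-\int_\rho^tW_{\rho,t}^*(\vec P_\sigma\vec Af)(X_t)\,d\sigma .
\]
For $y\in T_{X_t}M$ we have
\[
|(I-W_\rho W_\rho^*)W_{\rho,t}^*y|^2\le|W_{\rho,t}^*y|^2-|W_t^*y|^2\le|(I-W_tW_t^*)^{1/2}y|^2 .
\]
Pull $h$ back to $T_{X_0}M$ by parallel transport. Covariance domination now gives, pathwise,
\[
t^{-1/2}\|h\|_{\g(L^2(0,t;T_{X_0}M),E)}\le\|\zeta_1\|_\g+\|\zeta_2\|_\g+\int_0^t\|(\vec P_\sigma\vec Af)(X_t)\|_\g\,d\sigma .
\]
The last term has $L^p$-norm $\lesssim t\|\vec Af\|_p\lesssim(u/s)^2$. We apply Theorem \ref{thm:facts}(5) for each starting point, integrate with respect to $\mu$, and use \eqref{eq:zeta}.
\end{proof}

\section{Approximation of the Riesz transform}\label{sec:approx}

An arbitrary sequence of stationary kernels need not be $R$-bounded; translations are an example. The following lemma shows that it becomes $R$-bounded once each kernel is averaged by the later ones. No commutativity is required.

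\begin{lem}\label{lem:chain}
Let $E$ be a UMD space, and let $K_1,\dots,K_N$ be stationary kernels on $(S,\nu)$. Put
\[
S_k=\frac{I+K_{k+1}}2\cdots\frac{I+K_N}2,\qquad S_N=I .
\]
Then $(S_k^*K_kS_k)_{k=1}^N$ is $R$-bounded on $L^p(\nu;E)$, with a constant depending only on $p$ and $E$.
\end{lem}

\begin{proof}
Let $Z_0$ have law $\nu$. At step $k$ toss a fair coin $\theta_k\in\{0,1\}$, independent of the past. If $\theta_k=0$, put $Z_k=Z_{k-1}$. If $\theta_k=1$, draw $Z_k$ from $K_k(Z_{k-1},\cdot)$. Each $Z_k$ has law $\nu$. Let $\F_k$ be generated by the coins and positions up to time $k$.

Since $\E(f(Z_N)|\F_k)=S_kf(Z_k)$, we have
\[
\E(\theta_kf(Z_N)\,|\,\F_{k-1})=\tfrac12(K_kS_kf)(Z_{k-1}).
\]
For the same reason $\E[(1-\theta_k)h(Z_{k-1})f(Z_N)]=\frac12\int h\,S_kf\,d\nu$, which means that
\[
\E((1-\theta_k)h(Z_{k-1})\,|\,Z_N)=\tfrac12(S_k^*h)(Z_N).
\]
Combining the two identities,
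\[
(S_k^*K_kS_kf)(Z_N)=4\,\E\Big((1-\theta_k)\,\E\big(\theta_kf(Z_N)\,|\,\F_{k-1}\big)\,\Big|\,Z_N\Big).
\]
The outer conditional expectation is a contraction which does not depend on $k$. The multipliers $\theta_k$ and $1-\theta_k$ are handled by Kahane's contraction principle, and the inner conditional expectations by Theorem \ref{thm:facts}(1).
\end{proof}

In the rest of this section $\tau\in[1,2]$, $s_k=2^{-k}\tau$, and $\Lambda\subset\mathbb Z$ is a finite interval with $|\Lambda|$ elements.

\begin{lem}\label{lem:sum}
Let $E$ be a UMD space, and let $(R_k)_{k\in\Lambda}$ be operators on $L^p(\nu)$ with $R$-bound at most $C$ on $L^p(\nu;E)$. Then
\[
\Big\|\sum_{k\in\Lambda}\psi(s_k^2\vec A)\,\Pi R_k\,\psi(s_k^2A)\Big\|_{p,E}\lesssim_{p,E}C .
\]
\end{lem}

\begin{proof}
The sum $\sum_k|\psi(s_k^2z)|$ is bounded on $\Sigma$. By Theorem \ref{thm:facts}(3), the operator $\Psi_\eps=\sum_{k\in\Lambda}\eps_k\psi(s_k^2\widehat A)$ satisfies $\|\Psi_\eps\|_{p,E}\lesssim1$ for every choice of signs. The operator in the lemma sends $F$ to
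\[
\E\,\Psi_\eps\Pi\sum_k\eps_kR_k\psi(s_k^2A)F .
\]
The norm of this vector is $\lesssim C(\E\|\Psi_\eps F\|_p^p)^{1/p}\lesssim C\|F\|_p$.
\end{proof}

For $0<r\le2$ and $s>0$ define
\begin{equation}\label{eq:Trs}
T_{r,s}=\psi(s^2\vec A)\;rs\,dP_{r^2s^2/2}\;\psi(s^2A)=\cR\,\phi_r(s^2A),
\end{equation}
where $\phi_r(z)=r\sqrt z\,e^{-r^2z/2}\psi(z)^2$. Let $w(r)=1-|1-r|$ on $[0,2]$; this weight is chosen for use in Section \ref{sec:convex}. The truncated Riesz transforms are
\[
\cR_{a,b}=\frac1c\int_a^b\!\!\int_0^2T_{r,s}\,w(r)\,dr\,\frac{ds}s,\qquad
c=\int_0^\infty\!\!\int_0^2\phi_r(s^2)\,w(r)\,dr\,\frac{ds}s .
\]
By the spectral theorem, $\cR_{a,b}\to\cR$ and $\cR_{a,b}^*\to\cR^*$ strongly in $L^2$ as $a\downarrow0$ and $b\uparrow\infty$. By Fatou's lemma, uniform bounds in $\|\cdot\|_{p,E}$ pass to these limits. Moreover,
\begin{equation}\label{eq:average}
\cR_{a,b}=\frac1c\int_1^2\!\!\int_0^2\sum_{k:\,a\le2^{-k}\tau\le b}T_{r,2^{-k}\tau}\;w(r)\,dr\,\frac{d\tau}\tau .
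\end{equation}
It is therefore enough to estimate the finite sums in the next theorem.

\begin{thm}\label{thm:approx}
Let $0<r\le2$ and $T=\sum_{k\in\Lambda}T_{r,s_k}$. There are operators $T^{(J)}$, $J\ge1$, with $T^{(J)}=T$ for $J\ge|\Lambda|$, such that for every UMD space $E$ and $1<p<\infty$:
\begin{enumerate}[(i)]
\item $\|T^{(J)}\|_{p,E}\lesssim_{p,E}J$;
\item $\|T-T^{(J)}\|_{L^2(\mu)\to L^2(\nu)}\lesssim2^{-J}$;
\item $\|T-T^{(J)}\|_{p,E}\lesssim_{p,E}|\Lambda|\,2^{-\epsilon J}$ for some $\epsilon=\epsilon(p,E)>0$.
\end{enumerate}
The constants do not depend on $M$, $V$, $r$, $\tau$ or $\Lambda$.
\end{thm}

\begin{proof}
Write $K_k$ for the kernel $K_{rs_k}$ of Theorem \ref{thm:coupling}, so that
\[
T=\sum_{k\in\Lambda}\psi(s_k^2\vec A)\,\Pi K_k\,\psi(s_k^2A).
\]
Define
\[
S_k=\frac{I+K_{k+J}}2\cdot\frac{I+K_{k+2J}}2\cdots,\qquad
T^{(J)}=\sum_{k\in\Lambda}\psi(s_k^2\vec A)\,\Pi S_k^*K_kS_k\,\psi(s_k^2A).
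\]
The product runs over indices in $\Lambda$, so it is empty if $J\ge|\Lambda|$.

Lemma \ref{lem:chain} applies to each residue class modulo $J$. Hence the family $(S_k^*K_kS_k)_{k\in\Lambda}$ has $R$-bound $\lesssim J$, and (i) follows from Lemma \ref{lem:sum}.

For a function $f$ and a $1$-form $\om$, put $f_k=\psi(s_k^2A)f$ and $\om_k=\psi(s_k^2\vec A)\om$. Then
\begin{equation}\label{eq:error}
\ip{(T^{(J)}-T)f,\om}=\sum_{k\in\Lambda}\Big(\ip{K_k(S_kf_k-f_k),S_k\om_k}+\ip{K_kf_k,S_k\om_k-\om_k}\Big).
\end{equation}
Since all kernels are contractions, telescoping gives
\begin{equation}\label{eq:tele}
\|S_kh-h\|\le\frac12\sum_{i\ge1,\;k+iJ\in\Lambda}\|K_{k+iJ}h-h\|
\end{equation}
in each of the norms under consideration. By Theorem \ref{thm:coupling}(ii),
\[
\|S_kf_k-f_k\|_2\le6\cdot2^{-J}\|s_kA^{1/2}f_k\|_2,\qquad
\|S_k\om_k-\om_k\|_2\le6\cdot2^{-J}\|s_k\vec A^{1/2}\om_k\|_2 .
\]
The function $\sum_k(1+s_k^2\lambda)\psi(s_k^2\lambda)^2$ is bounded for $\lambda\ge0$. The Cauchy--Schwarz inequality and the spectral theorem now bound \eqref{eq:error} by a multiple of $2^{-J}\|f\|_2\|\om\|_2$. The range of $T^{(J)}-T$ consists of $1$-forms, so this proves (ii).

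For (iii), take $f\in L^p(\mu;E)$ and a $1$-form $\om\in L^{p'}(\nu;E^*)$. Insert Proposition \ref{prop:holder}, for $(p,E)$ and for $(p',E^*)$, into \eqref{eq:tele}. Each summand of \eqref{eq:error} is then $\lesssim2^{-\epsilon J}\|f\|_p\|\om\|_{p'}$. Since $\Pi$ is bounded on $L^{p'}(\nu;E^*)$, this proves (iii).
\end{proof}

\section{Meyer's inequalities on manifolds}\label{sec:meyer}

We can now prove the main result. The last step, interpolation between decay in $L^2$ and slow growth in a UMD space, is the usual way of exploiting the hypothesis on $E$; compare \cite{RdF86,Hy07}.

\begin{thm}[Meyer's inequalities]\label{thm:main}
Let $M$ be a complete weighted Riemannian manifold with $\Ric_V\ge0$, let $E$ be an intermediate UMD space, and let $1<p<\infty$. Then $\|\cR\|_{p,E}+\|\cR^*\|_{p,E}\lesssim_{p,E}1$, and
\[
\|dF\|_{L^p(\mu;\g(TM,E))}\eqsim_{p,E}\|A^{1/2}F\|_{L^p(\mu;E)},\qquad F\in C_c^\infty(M)\ot E .
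\]
The constants do not depend on $M$, $V$ or $\dim M$.
\end{thm}

\begin{proof}
We may assume that $E=[Y,H]_\theta$. In the notation of Theorem \ref{thm:approx}, put $D_J=T^{(J+1)}-T^{(J)}$. Then $T=T^{(1)}+\sum_{J\ge1}D_J$, and the sum is finite.

By Theorem \ref{thm:approx}(ii) we have $\|D_J\|_{2,H}\lesssim2^{-J}$. By (i) we have $\|D_J\|_{p_0,H}\lesssim_{p_0}J$ for every $1<p_0<\infty$. If $p\ne2$, choose $p_0$ so that $p$ lies strictly between $2$ and $p_0$, and interpolate. In all cases there is $\alpha=\alpha(p)>0$ with
\begin{equation}\label{eq:hilbert}
\|D_J\|_{p,H}\lesssim J\,2^{-\alpha J}.
\end{equation}
We also have $\|D_J\|_{p,Y}\lesssim J$ by (i). Since $L^p(E)=[L^p(Y),L^p(H)]_\theta$, it follows that
\[
\|D_J\|_{p,E}\lesssim J\,2^{-\alpha\theta J},\qquad\|T^{(1)}\|_{p,E}\lesssim1 .
\]
Summing over $J$ gives $\|T\|_{p,E}\lesssim1$.

By duality, the adjoints satisfy the same estimates for $H$ and $Y$, so $\|T^*\|_{p,E}\lesssim1$ as well. By \eqref{eq:average} these bounds pass to $\cR_{a,b}$ and $\cR_{a,b}^*$, and then to $\cR$ and $\cR^*$. The two inequalities follow from \eqref{eq:riesz}.
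\end{proof}

As in the Gaussian theory of \cite{Ma08}, the inequalities give information about the divergence and about exact forms.

\begin{cor}
Under the assumptions of Theorem \ref{thm:main}, the orthogonal projection onto the closure of the exact forms extends to a bounded projection on $L^p(\mu;\g(TM,E))$. Moreover, for $\om$ in the algebraic tensor product of $E$ with the smooth compactly supported $1$-forms,
\[
\|\delta\om\|_{L^p(\mu;E)}\lesssim_{p,E}\|\vec A^{1/2}\om\|_{L^p(\mu;\g(TM,E))}.
\]
Both bounds depend only on $p$ and $E$.
\end{cor}

\begin{proof}
The projection is $\cR\cR^*$, and $\delta\om=\cR^*\vec A^{1/2}\om$.
\end{proof}

We turn to arbitrary UMD spaces. Put
\[
\ell(x)=\log\log(e^e+x).
\]

\begin{thm}\label{thm:loglog}
Let $M$ be a complete weighted Riemannian manifold with $\Ric_V\ge0$, let $E$ be a UMD space, and let $1<p<\infty$. For $0<a\le b<\infty$,
\begin{equation}\label{eq:trunc}
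\|\cR_{a,b}\|_{p,E}+\|\cR_{a,b}^*\|_{p,E}\lesssim_{p,E}\ell(b/a).
\end{equation}
For every non-constant $F\in C_c^\infty(M)\ot E$,
\begin{align*}
\|dF\|_p&\lesssim_{p,E}\ell\Big(\frac{\|F\|_p\|AF\|_p}{\|A^{1/2}F\|_p^2}\Big)\,\|A^{1/2}F\|_p,\\
\|A^{1/2}F\|_p&\lesssim_{p,E}\ell\Big(\frac{\|F\|_p\|AF\|_p}{\|dF\|_p^2}\Big)\,\|dF\|_p .
\end{align*}
The constants do not depend on $M$, $V$ or $\dim M$.
\end{thm}

\begin{proof}
In Theorem \ref{thm:approx} take $J=\lceil\epsilon^{-1}\log_2(2+|\Lambda|)\rceil$. Parts (i) and (iii) give $\|T\|_{p,E}\lesssim\log(2+|\Lambda|)$. In \eqref{eq:average} we have $|\Lambda|\le1+\log_2(b/a)$. This proves the bound for $\cR_{a,b}$, and the bound for its adjoint follows by duality.

Next we estimate the tails. Theorem \ref{thm:facts}(3), applied to $z^{\pm1/2}\psi(z)$, gives
\[
\|\psi(s^2A)A^{1/2}F\|_p\lesssim\min\{s^{-1}\|F\|_p,\;s\|AF\|_p\}.
\]
By \eqref{eq:Trs} and \eqref{eq:riesz}, the vectors $T_{r,s}A^{1/2}F$ and $T_{r,s}^*dF$ are the images of $\psi(s^2A)A^{1/2}F$ under
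\[
\psi(s^2\vec A)\,rs\,dP_{r^2s^2/2}\qquad\text{and}\qquad rP_{r^2s^2/2}\,sA^{1/2}\psi(s^2A),
\]
respectively. These operators are uniformly bounded, by Corollary \ref{cor:gradient} and Theorem \ref{thm:facts}(3). Integrating over $s<a$ and $s>b$, we obtain
\begin{equation}\label{eq:tails}
\|dF-\cR_{a,b}A^{1/2}F\|_p+\|A^{1/2}F-\cR_{a,b}^*dF\|_p\lesssim a\|AF\|_p+b^{-1}\|F\|_p .
\end{equation}
Let $\lambda=\|A^{1/2}F\|_p$ for the first inequality and $\lambda=\|dF\|_p$ for the second. Choose $a=\lambda/\|AF\|_p$ and $b=\max\{a,\|F\|_p/\lambda\}$, and combine \eqref{eq:tails} with \eqref{eq:trunc}.
\end{proof}

\begin{rem}
Suppose that $F$ takes its values in an $m$-dimensional subspace $E_0$ of a UMD space $E$. Then both inequalities of Theorem \ref{thm:loglog} also hold with $\log(m+1)$ in place of $\ell(\cdot)$. Indeed, \eqref{eq:hilbert} and John's theorem give $\|T-T^{(J)}\|_{p,E_0}\lesssim\sqrt m\,J2^{-\alpha J}$, and likewise for the adjoints. It remains to take $J$ of order $\log(m+1)$.
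\end{rem}

\section{Log-concave measures}\label{sec:convex}

In this section $M=\R^n$, and $V$ is convex with bounded Hessian. At small scales we can then replace $K_s$ by the Hamiltonian flow
\[
\dot x_u=v_u,\qquad\dot v_u=-\nabla V(x_u),\qquad(x_0,v_0)=(x,v).
\]
For the Gaussian measure this is the rotation used in \cite{Pi88}. In general it is the standard lift of the diffusion; see \cite{EbL24}. The flow is globally defined and preserves $\nu$. Hence $U_uf(x,v)=f(x_u,v_u)$ is a $C_0$-group of isometries on $L^p(\nu;E)$.

\begin{lem}\label{lem:flow}
Assume that $0\le\nabla^2V\le I$, and let $E$ be a UMD space. For $0<s\le1$ and $0<r\le2$,
\[
\big\|\psi(s^2\vec A)\,\Pi U_{rs}\,\psi(s^2A)-T_{r,s}\big\|_{p,E}\lesssim_{p,E}s^2 .
\]
\end{lem}

\begin{proof}
Let $0<u\le2$. The matrices $\partial_xx_u$ and $\partial_vx_u$ solve the equation $\ddot Y=-\nabla^2V(x_u)Y$. Therefore, in operator norm,
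\[
\|\partial_xx_u-I\|\le\cosh u-1,\qquad\|\partial_vx_u-uI\|\le\sinh u-u .
\]
So $C_u=\partial_vx_u-u\,\partial_xx_u$ satisfies $\|C_u\|\lesssim u^3$. Define
\[
Q_uf(x)=\int f(x_u)\,d\g(v),\qquad\cE_u\om(x)=\int C_u^*\,\om(x_u)\,d\g(v).
\]
Covariance domination, Jensen's inequality and the invariance of $\nu$ give $\|\cE_u\om\|_p\lesssim u^3\|\om\|_p$ for $E$-valued $1$-forms.

Let $f\in C_c^\infty(\R^n)$. Gaussian integration by parts yields
\begin{equation}\label{eq:jacobi}
\Pi U_uf=\int(\partial_vx_u)^*\,df(x_u)\,d\g(v)=u\,dQ_uf+\cE_udf .
\end{equation}
The generator of $U$ is skew-adjoint on $L^2(\nu)$, and it sends a function $h\in\mathsf D(d)$ on $\R^n$ to the $1$-form $dh$. Hence $\frac d{d\rho}\ip{Q_\rho f,h}=-\ip{\Pi U_\rho f,dh}$. Take $h\in\mathsf D(A)$ and put $h_\rho=P_{(u^2-\rho^2)/2}h$. By \eqref{eq:jacobi},
\[
\frac d{d\rho}\ip{Q_\rho f,h_\rho}=-\ip{\Pi U_\r[The reply reached its length limit and was cut off here.]
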